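# Apportioning Uncertainty Via Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

With independent inputs, first-order variance-based sensitivity indices add up to at most one and can be read as shares of the output uncertainty. We ask when this holds for optimal transport indices with squared Euclidean cost. We fix an output distribution with finite, positive variance and consider all models with independent inputs that produce it. For a univariate output we obtain three characterizations. The indices always have a nonnegative ANOVA decomposition if and only if the output is uniform. They are always supermodular if and only if it is log-concave. Their sum is bounded if and only if an explicit Gaussian energy of the quantile function is finite, and this energy gives the largest sum within a factor of five. For a normal output of any dimension and covariance, first-order indices add up to at most one and total indices to at least one. For a log-concave output, first-order indices add up to at most 162, whatever the numbers of inputs and outputs. Among outputs with two or more independent components sharing a smooth, everywhere positive density, only the normal ones admit the bound one. The two multivariate upper bounds extend to inputs with a Gaussian copula, after multiplication by the largest eigenvalue of its correlation matrix.

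**Keywords.** Sensitivity Analysis, Optimal Transport, Log-Concave Distributions, Mutual Information

## 1. Introduction

A decision-maker who is told that an input has importance 0.7 will conclude that little is left for the other inputs. For variance-based indices and independent inputs the conclusion is correct. First-order indices add up to at most one, and total indices to at least one (Sobol' 1993). These inequalities turn a ranking into an apportionment of uncertainty. They also guarantee that only a few inputs can be individually important, however large the simulator.

Borgonovo et al. (2024) measure the importance of an input by the expected cost of transporting the output distribution to its conditional version. Their optimal transport (OT) indices apply to multivariate outputs, vanish only under independence, equal one only under functional dependence, and increase with information. None of these properties relates the indices of different inputs, and the familiar reading can fail. We give a product of two independent lognormal factors in which each factor has index 0.70.

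We show that the shape of the output distribution decides the matter. We call the *budget* of a distribution the supremum of the sum of first-order OT indices over all models with independent inputs and that output distribution. The cost is the squared Euclidean distance. Nothing is assumed about the number of inputs, the input-output mapping or the conditional distributions.

For a univariate output we determine the budget of every distribution within a factor of five. We then prove that log-concavity is necessary and sufficient for the indices to be supermodular in all models. Supermodularity yields both of Sobol's inequalities and places Shapley effects between first-order and total indices. A nonnegative ANOVA decomposition holds in all models only for uniform outputs.

Our main results concern multivariate outputs, for which OT indices were designed. Both of Sobol's inequalities hold exactly for every normal output, and every log-concave output has budget at most 162. The constant cannot be lowered to one, already in dimension two. For both results we bound the OT index by a weighted sum of the mutual informations between the input and noisy signals about the output. The weights are chosen so that the output itself supplies only a fixed multiple of its variance.

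## 2. Background

This section reviews OT indices and mutual information (Section 2.1) and decompositions of sensitivity measures (Section 2.2).

### 2.1. Optimal Transport and Mutual Information

Let $Y$ be a random vector in $\mathbb R^d$ with law $\nu$, and let $\mathbb V[Y]$ be the trace of its covariance matrix. We assume $0<\mathbb V[Y]<\infty$ throughout. For $X$ with values in a standard Borel space, the sensitivity measure and index of Borgonovo et al. (2024) are

$$\xi(Y,X)=\mathbb E\big[W_2^2(\mathbb P_Y,\mathbb P_{Y|X})\big],\qquad \iota(Y,X)=\frac{\xi(Y,X)}{2\mathbb V[Y]}\in[0,1].$$

See also Wiesel (2022), and Ansari and Wiesel (2026) for estimation. Equivalently, on an enlarged probability space,

$$\xi(Y,X)=\min\big\{\mathbb E|Y-Z|^2:\ Z\sim\nu,\ Z\text{ independent of }X\big\}.\tag{1}$$

The triangle inequality for $W_2$ gives

$$\big|\xi(Y,X)^{1/2}-\xi(Y',X)^{1/2}\big|\le 2\,(\mathbb E|Y-Y'|^2)^{1/2}.\tag{2}$$

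We write $I(X;S)=\mathbb E[\mathrm{KL}(\mathbb P_{S|X}|\mathbb P_S)]$ for mutual information. We call $S$ a *signal* about $Y$ if it is conditionally independent of the inputs given $Y$. Then $I(X;S)\le I(Y;S)$.

Let $W_m^2$ be the optimal cost for $\sum_j(y_j-y_j')^2/m_j$, where $m_j>0$. If $\eta$ has density $e^{-V}$ and $V(y)-\frac12\sum_jy_j^2/m_j$ is convex, then every law $\mu$ satisfies (Talagrand 1996, Otto and Villani 2000)

$$W_m^2(\mu,\eta)\le2\,\mathrm{KL}(\mu|\eta).\tag{3}$$

### 2.2. Decompositions in Global Sensitivity Analysis

For $A\subseteq\{1,\dots,n\}$, let $X_A=(X_i)_{i\in A}$, and let $X_{-A}$ collect the remaining inputs. Consider a nondecreasing set function $v$ with $v(\emptyset)=0$. Its *ANOVA terms* are the numbers $\sum_{C\subseteq A}(-1)^{|A\setminus C|}v(C)$. It is *supermodular* if $v(A\cup\{i\})-v(A)$ is nondecreasing in $A\not\ni i$. Nonnegative ANOVA terms imply supermodularity. For supermodular $v$, adding the elements of $A$ in increasing order shows that

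$$v(A)\le\sum_{i\in A}\alpha_i,\qquad\text{where }\alpha_i=v(\{1,\dots,i\})-v(\{1,\dots,i-1\}).\tag{4}$$

The $\alpha_i$ add up to $v(\{1,\dots,n\})$. Averaging over all orderings gives the same inequality for the Shapley value (Shapley 1971).

With independent inputs, the ANOVA terms are nonnegative for variance-based indices (Sobol' 1993), Cramér–von Mises indices (Gamboa et al. 2018) and the kernel-based indices of da Veiga (2021). These results rest on orthogonality in a Hilbert space, which is not available for $W_2$. To our knowledge, the literature contains no corresponding inequalities for OT indices.

The function $A\mapsto I(X_A;S)$, when finite, is also supermodular for independent inputs, because its increments are $I(X_i;S|X_A)=I(X_i;S,X_A)$. For a standard normal output, (3) then gives $\sum_i\xi(Y,X_i)\le2I(X;Y)$. This bound is infinite for every deterministic model, so a different argument is needed.

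## 3. The Budget of an Output Distribution

This section introduces budgets and shares and treats univariate outputs. All proofs are in Appendices A and B.

### 3.1. Budgets and Shares

A *model* is a joint law of $(X_1,\dots,X_n,Y)$. The inputs $X_i$ are independent, except in Section 4.3. Stochastic models are allowed. They become deterministic when the random seed is added as an input.

**Definition 1.** The *budget* of $\nu$ is

$$B(\nu)=\sup\sum_{i=1}^n\iota(Y,X_i),$$

where the supremum is over all $n$ and all models with $Y\sim\nu$. A model *admits shares with total* $b$ if there are $\alpha_1,\dots,\alpha_n\ge0$ with sum $b$ such that $\iota(Y,X_A)\le\sum_{i\in A}\alpha_i$ for every $A$.

Taking $X_1=Y$ shows that $B(\nu)\ge1$. At most $B(\nu)/t$ inputs can have an index of $t$ or more. If every model admits shares with total $b$, then $B(\nu)\le b$.

Define the total index by $\iota^T(Y,X_A)=1-\iota(Y,X_{-A})$. It vanishes exactly when $Y$ is a function of $X_{-A}$. Shares with total one satisfy $\iota(Y,X_A)\le\sum_{i\in A}\alpha_i\le\iota^T(Y,X_A)$ for every $A$. They therefore give both of Sobol's inequalities:

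$$\sum_{i=1}^n\iota(Y,X_i)\le1\le\sum_{i=1}^n\iota^T(Y,X_i).\tag{5}$$

### 3.2. Univariate Outputs

Let $d=1$, and center $Y$. Write $Y=Q(U)$, where $Q$ is the quantile function and $U$ is uniform on $(0,1)$. Put $\Psi(u)=\int_0^uQ$. The law $\nu$ is log-concave if and only if $Q$ is continuously differentiable and $1/Q'$ is finite and concave on $(0,1)$ (Bobkov 1996).

**Lemma 2.** *(a) For every $X$,*

$$\xi(Y,X)=2\int_{(0,1)}\Big(\mathbb E\,\Psi\big(\mathbb P(U\le u|X)\big)-\Psi(u)\Big)\,dQ(u).\tag{6}$$

*(b) If $\nu$ is log-concave and the inputs are independent, then $A\mapsto\mathbb E\,\Psi(\mathbb P(E|X_A))$ is nondecreasing and supermodular for every event $E$.*

Part (b) is the tensorization criterion of Latała and Oleszkiewicz (2000), which requires $1/\Psi''$ to be concave. For OT indices, this requirement is precisely log-concavity of the output.

Let $G$ be standard normal with distribution function $\Phi$, and let $T=Q\circ\Phi$. Define the *Gaussian energy* $\mathcal E(\nu)=\mathbb E[T'(G)^2]$ if $T$ is locally absolutely continuous, and $\mathcal E(\nu)=\infty$ otherwise.

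**Theorem 3.** *For every univariate $\nu$,*

$$\frac12\,\frac{\mathcal E(\nu)}{\mathbb V[Y]}\le B(\nu)\le(1+\sqrt2)\,\frac{\mathcal E(\nu)}{\mathbb V[Y]}.$$

*When the right-hand side is finite, every model admits shares with that total.*

In particular, a gap in the support makes the budget infinite. This includes all integer-valued outputs.

**Example 4.** Let $Y=\exp(s\,n^{-1/2}\sum_iX_i)$ with standard normal inputs. Then $\mathcal E(\nu)/\mathbb V[Y]=s^2/(1-e^{-s^2})$, so the lognormal budget is of order $1+s^2$. Equation (11) in Appendix A gives

$$\iota(Y,X_i)=\frac{1-\exp\big(-s^2(1-\sqrt{1-1/n})\big)}{1-\exp(-s^2)}.$$

For $n=s=2$, both indices are approximately $0.70$.

**Theorem 5.** *For a univariate $\nu$, the following are equivalent:*

1. *$\nu$ is log-concave.*
2. *$A\mapsto\iota(Y,X_A)$ is supermodular in every model with $Y\sim\nu$.*
3. *$\iota(Y,X_1)+\iota(Y,X_2)\le\iota(Y,(X_1,X_2))$ in every model with $Y\sim\nu$.*

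*Moreover, the ANOVA terms of $A\mapsto\iota(Y,X_A)$ are nonnegative in every model with $Y\sim\nu$ if and only if $\nu$ is uniform on an interval.*

For a univariate log-concave output, (4) then gives $B(\nu)=1$ and (5). The Shapley effects built from $\iota$ lie between the first-order and total indices, as their variance-based counterparts do (Owen 2014).

## 4. Multivariate Outputs

Equation (6) relies on the order of the real line. In higher dimension we replace it with bounds in terms of mutual information.

### 4.1. Normal Outputs

Let $Y$ be normal. After an isometry and the removal of constant components, its components are independent and centered, with variances $\lambda_j>0$. Write $Y_j=\beta_j(\lambda_j)$ for independent Brownian motions $\beta_j$, drawn independently of the inputs given $Y$. Define the signals

$$S_t=\big(\beta_j((\lambda_j-t)_+)\big)_{j\le d},\qquad t>0.$$

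The signal $S_t$ leaves variance $\min(\lambda_j,t)$ in component $j$. This is the reverse water-filling allocation of rate-distortion theory (Cover and Thomas 2006).

**Theorem 6.** *Let $Y$ be normal, with any dimension and covariance. For every $X$,*

$$\xi(Y,X)\le4\int_0^\infty I(X;S_t)\,dt,\qquad\text{while}\qquad 4\int_0^\infty I(Y;S_t)\,dt=2\mathbb V[Y].\tag{7}$$

*Every model with independent inputs and a normal output admits shares with total one. Hence $B(\nu)=1$ and (5) holds.*

The proof uses the coupling of Föllmer (1985). Lehec (2013) and Mikulincer (2021) use this coupling to prove and refine (3) for the standard normal law. Related comparisons of transport costs with Gaussian signals appear in arXiv:2612.49174. Here the components start at different times and finish together, which gives the exact constant for every covariance matrix.

Only the marginal law of $Y$ must be normal. The conditional laws are arbitrary, so the Wasserstein–Bures formula of Borgonovo et al. (2024) need not apply.

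**Remark 7.** An absolutely continuous output can be replaced by its vector of normal scores, that is, by its image under the optimal map to the standard normal law (Chernozhukov et al. 2017). This map is invertible almost everywhere. The indices of the scores therefore retain zero-independence, max-functionality and monotonicity with respect to the original output. With independent inputs they also satisfy (5).

Theorems 5 and 6 suggest that all log-concave outputs might have budget one. They do not.

**Theorem 8.** *Let $d\ge2$ and $\nu=\mu^{\otimes d}$, where $\mu$ has finite variance and a smooth, positive density on $\mathbb R$. Then $B(\nu)=1$ if and only if $\mu$ is normal.*

For instance, one logistic output has budget one, but a pair of independent copies has a larger budget.

### 4.2. Log-Concave Outputs

The excess over one nevertheless stays bounded as the dimension grows.

**Theorem 9.** *Let $\nu$ be log-concave, with any dimension and covariance. For every $\delta>0$ there are signals $S_k$ and weights $w_k>0$, constructed from $\nu$ and $\delta$ alone, such that for every $X$,*

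$$\xi(Y,X)\le\delta+\sum_kw_kI(X;S_k),\qquad\text{while}\qquad\sum_kw_kI(Y;S_k)\le324\,\mathbb V[Y].\tag{8}$$

*Every model with independent inputs and a log-concave output admits shares with total $162$. Hence $B(\nu)\le162$.*

The signals come from a chain that repeatedly adds noise to the output and then redraws it from the posterior distribution. Each step is an iteration of the proximal sampler of Lee et al. (2021). We increase the noise geometrically, at rates that depend on the principal component, so that each component moves appreciably in only a few steps. The next lemma controls the information that survives a step.

**Lemma 10.** *Let $Z$ be log-concave and centered, with identity covariance. Let $S_j=\sqrt{q_j}\,Z_j+N_j$ and $S_j'=\sqrt{q_j'}\,Z_j+N_j'$, where $N,N'$ are standard normal and $Z,N,N'$ are independent. Then*

$$I(S;S')\le\frac12\sum_{j=1}^d\min\big\{(q_j+q_j')^2,\ \log(1+q_j)+\log(1+q_j')\big\}.$$

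The quadratic term is essential: the elementary linear bound would make the series in (8) diverge. We obtain it from a moment-map estimate of Letwin (2026), which extends one of Chen and Klartag (2026). Its short proof is included. We do not need the Kannan–Lovász–Simonovits theorem (Bizeul et al. 2026).

**Remark 11.** Some condition on $\nu$ is necessary in every dimension. A model for a one-dimensional projection of $Y$ extends to a model for $Y$ by conditional sampling, and projections do not increase $W_2$. By Theorem 3, $B(\nu)=\infty$ as soon as one projection has infinite Gaussian energy.

### 4.3. Dependent Inputs

Inequalities (7) and (8) make no assumption on the inputs, so they also apply under dependence.

**Corollary 12.** *Let $X_i$ be a measurable function of $G_i$, where $(G_1,\dots,G_n)$ is normal with a correlation matrix whose largest eigenvalue is $\kappa$. Then $\sum_i\iota(Y,X_i)\le\kappa$ if $Y$ is normal, and $\sum_i\iota(Y,X_i)\le162\,\kappa$ if $Y$ is log-concave.*

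**Example 13.** In Example 18 of Borgonovo et al. (2024), the output is bivariate normal and the three indices add up to $1.116$. By Theorem 6, no model with independent inputs and that output law can reach this value. Their inputs have pairwise correlation $0.5$, so $\kappa=2$. Corollary 12 bounds the sum by $2$ for every model with these inputs and a normal output.

## 5. Conclusions

With independent inputs, OT indices can be read as shares of uncertainty when the output is normal, or univariate and log-concave. For multivariate log-concave outputs, the upper bound on their sum holds up to a constant that depends neither on the number of inputs nor on the number of outputs. These conditions involve only the marginal distribution of the output. For other absolutely continuous outputs, passing to normal scores restores the exact inequalities.

Several questions remain open. We have not optimized the constant 162, and we know only that the best constant exceeds one. We have not characterized the multivariate laws with finite budget, nor bounded the sum of total indices from below for all log-concave vectors. Indices based on entropic transport are not covered.

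## A. Proofs

**Proof of Lemma 2.** (a) Let $\mu$ have finite variance, distribution function $F_\mu$ and quantile function $Q_\mu$. Then

$$Q_\mu(u)=\int_{\mathbb R}\big(\mathbb 1\{u>F_\mu(y)\}-\mathbb 1\{y<0\}\big)\,dy.$$

Since $\int_0^1Q=0$, Fubini's theorem gives $\int_0^1QQ_\mu=-\int_{\mathbb R}\Psi(F_\mu(y))\,dy$. We have $W_2^2(\nu,\mu)=\int_0^1(Q-Q_\mu)^2$, and the conditional second moments of $Y$ average to $\int_0^1Q^2$. Therefore

$$\xi(Y,X)=2\int_{\mathbb R}\big(\mathbb E\Psi(F_{Y|X}(y))-\Psi(F_\nu(y))\big)\,dy.$$

The event $Y\le y$ is the event $U\le F_\nu(y)$, and $F_\nu$ maps Lebesgue measure to $dQ$ on $(0,1)$. This proves (6).

(b) The function $J=1/\Psi''$ is positive and concave, so $(c,u)\mapsto c^2/J(u)$ is jointly convex. Hence

$$D_\Psi(p,u):=\Psi(p)-\Psi(u)-\Psi'(u)(p-u)=\int_0^1\frac{(1-s)(p-u)^2}{J(u+s(p-u))}\,ds$$

is jointly convex on $(0,1)^2$. For $0<\delta<1/2$, put $p_A=\delta+(1-2\delta)\mathbb P(E|X_A)$. Then

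$$\mathbb E\Psi(p_{A\cup\{i\}})-\mathbb E\Psi(p_A)=\mathbb E D_\Psi(p_{A\cup\{i\}},p_A)\ge0.\tag{9}$$

If $A\subseteq C$ and $i\notin C$, independence gives

$$\mathbb E\big[(p_{C\cup\{i\}},p_C)\,\big|\,X_{A\cup\{i\}}\big]=(p_{A\cup\{i\}},p_A).$$

By Jensen's inequality, (9) is at least as large for $C$ as for $A$. Let $\delta\to0$ and use the continuity of $\Psi$ on $[0,1]$. □

**Proof of Theorem 3.** *Upper bound.* Assume $\mathcal E(\nu)<\infty$. Put $q=Q'$, $J_0=\Phi'\circ\Phi^{-1}$ and $\theta=qJ_0$, so that $\mathcal E(\nu)=\int_0^1\theta^2$. Extend $\theta$ by zero, and let $\theta^*(u)$ be the supremum of its averages over closed intervals containing $u$. Then $\|\theta^*\|_2\le(1+\sqrt2)\|\theta\|_2$ (Grafakos and Montgomery-Smith 1997).

For the standard normal law, the function $\Psi$ is $\Psi_0=-J_0$, and $\Psi_0''=1/J_0$. We claim that for $u\in(0,1)$ and $p\in[0,1]$,

$$D_\Psi(p,u)=\int_u^p\frac{p-w}{J_0(w)}\,\theta(w)\,dw\le\theta^*(u)\,D_{\Psi_0}(p,u).\tag{10}$$

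Suppose $p>u$. Concavity gives $J_0(w)+J_0'(w)(p-w)\ge J_0(p)\ge0$, so the weight $(p-w)/J_0(w)$ is nonincreasing on $(u,p)$. It is thus a positive mixture of indicators of intervals with left endpoint $u$. On each such interval the average of $\theta$ is at most $\theta^*(u)$, which proves (10). The case $p<u$ is symmetric.

By (6) and (10), $\iota(Y,X_A)\le v(A)$, where

$$v(A)=\frac1{\mathbb V[Y]}\int_0^1\theta^*(u)\,q(u)\Big(J_0(u)-\mathbb E J_0\big(\mathbb P(U\le u|X_A)\big)\Big)du.$$

Lemma 2(b), applied to $\Psi_0$, shows that $v$ is nondecreasing and supermodular. Since $J_0\ge0$,

$$\mathbb V[Y]\,v(\{1,\dots,n\})\le\int_0^1\theta^*\theta\le(1+\sqrt2)\,\mathcal E(\nu).$$

Equation (4) provides the shares, which may be increased to reach the stated total.

*Lower bound.* Let $Y=T(n^{-1/2}\sum_iX_i)$ with standard normal inputs, and put $\rho=\sqrt{1-1/n}$. Let $a_k$ be the coefficients of $T$ in the orthonormal Hermite basis. Take $G$ standard normal and independent of $X_1$. Monotone couplings are optimal, so

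$$\xi(Y,X_1)=\mathbb E\big(T(n^{-1/2}X_1+\rho G)-T(G)\big)^2=2\sum_{k\ge1}a_k^2(1-\rho^k).\tag{11}$$

As $n\to\infty$, $2n(1-\rho^k)\to k$. Fatou's lemma gives $2\mathbb V[Y]B(\nu)\ge\sum_kka_k^2$. By the Hermite characterization of the Gaussian Sobolev space, this sum equals $\mathcal E(\nu)$, whether finite or infinite. □

**Proof of Theorem 5.** Lemma 2 shows that 1 implies 2, and 2 clearly implies 3.

*3 implies 1.* Grouping inputs and iterating 3 gives $B(\nu)=1$. By Theorem 3, $Q$ is locally absolutely continuous and $q=Q'\in L^2_{\rm loc}(0,1)$.

Let $X_1,X_2$ be independent uniform signs. Take $\zeta,\chi\in C_c^\infty(0,1)$ with $|\zeta'|<1$, and real numbers $c_+,c_-$. For small $\varepsilon$, the formula

$$\mathbb P(U\le u|X_1,X_2)=u+X_1\zeta(u)+\varepsilon X_2\,c_{X_1}\chi(u)$$

defines a model in which $U$ is uniform. Set $Y=Q(U)$. Equation (6) and Taylor's formula with integral remainder give

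$$\xi(Y,(X_1,X_2))-\xi(Y,X_1)=\frac{\varepsilon^2}2\sum_\pm c_\pm^2\int\chi(u)^2\,q(u\pm\zeta(u))\,q(u)\,du+o(\varepsilon^2),$$

$$\xi(Y,X_2)=\varepsilon^2\Big(\frac{c_++c_-}2\Big)^2\int\chi^2q^2\,du+o(\varepsilon^2).$$

The remainders are $o(\varepsilon^2)$ because $q\circ F_\varepsilon\to q\circ F$ in $L^2_{\rm loc}$ whenever diffeomorphisms $F_\varepsilon$ of $[0,1]$ converge in $C^1$ to a diffeomorphism $F$.

Since $\chi$ is arbitrary, property 3 implies that for almost every $u$ with $q(u)>0$,

$$\frac12\sum_\pm c_\pm^2\,q(u\pm\zeta(u))\ge\Big(\frac{c_++c_-}2\Big)^2q(u).$$

This holds first for all rational $c_\pm$, and then for all real ones. It forces $q(u\pm\zeta(u))>0$. Put $J=1/q\in(0,\infty]$ and choose $c_\pm=J(u\pm\zeta(u))$. We obtain

$$J(u+\zeta(u))+J(u-\zeta(u))\le2J(u),$$

which is also true where $q(u)=0$.

For $0<h<1/2$, we can choose $\zeta$ equal to $h$ on any compact subinterval of $(h,1-h)$. Thus $J(u+h)+J(u-h)\le2J(u)$ almost everywhere on $(h,1-h)$. For every $M>0$, the bounded function $\min(J,M)$ satisfies the same inequality. Its second distributional derivative is therefore nonpositive, and it has a concave version. Letting $M\to\infty$ gives a concave version of $J$. If this version were infinite at one point of $(0,1)$, it would be infinite at all of them, and $Y$ would be constant. So $J$ is finite, positive and concave, and $\nu$ is log-concave.

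*ANOVA terms.* If $\nu$ is uniform, then $\Psi$ is quadratic. By (6), $\xi(Y,X_A)$ is a multiple of $\int_0^1\operatorname{Var}\mathbb P(U\le u|X_A)\,du$. The classical ANOVA terms of $\mathbb 1\{U\le u\}$ are nonnegative for each $u$, and so are their integrals.

Conversely, nonnegative ANOVA terms imply 3. Thus $\nu$ is log-concave, and $q$ is positive and locally Lipschitz. Take three independent uniform signs and set

$$W=X_1X_2+X_2X_3+X_1X_3,\qquad\mathbb P(U\le u|X)=u+\varepsilon\chi(u)W.$$

Here $\mathbb EW^2=3$ and $\mathbb EW^3=6$. By (6) and dominated convergence, single inputs have $\xi=0$, pairs have $\xi=\varepsilon^2\int\chi^2q^2+o(\varepsilon^3)$, and the triple has

$$\xi=3\varepsilon^2\int\chi^2q^2+2\varepsilon^3\int\chi^3qq'+o(\varepsilon^3).$$

The third-order ANOVA term of $\xi$ is $2\varepsilon^3\int\chi^3qq'+o(\varepsilon^3)$. Both signs of $\varepsilon$ are allowed, so the integral vanishes for every $\chi\in C_c^\infty(0,1)$. Hence $q$ is constant and $\nu$ is uniform. □

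**Proof of Theorem 6.** Let $t$ run downward from $\max_j\lambda_j$ to $0$, so that $S_t$ moves from $0$ to $Y$. Let $P_t$ be the projection on the components with $\lambda_j>t$. Given $(X,Y)$, the components of $S$ are independent Brownian bridges. The process then has drift $P_t(Y-S_t)/t$ and covariance rate $P_t$.

In the smaller filtration $\mathcal G_t=\sigma(X,\,S_r:r\ge t)$, its drift is

$$u_t=t^{-1}P_t\,\mathbb E[Y-S_t\,|\,\mathcal G_t].$$

Since $\mathbb E|u_t|^2\le d/t$ and $u_t=0$ for large $t$, the integral $\int_0^\infty u_t\,dt$ converges in $L^2$. The process $S_t-\int_t^\infty u_r\,dr$ is a continuous martingale in this filtration, with deterministic covariance rate $P_t$. By Lévy's characterization, its terminal value

$$Z=Y-\int_0^\infty u_t\,dt$$

has law $\nu$ and is independent of $X$.

Unconditionally, $S_t$ and $Y-S_t$ are independent and centered. Hence $\mathbb E\langle S_t,u_t\rangle=0$, and

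$$\mathbb E\langle Y,u_t\rangle=\mathbb E\langle Y-S_t,u_t\rangle=t\,\mathbb E|u_t|^2.$$

Using (1) and $\mathbb E|Z|^2=\mathbb E|Y|^2$, we find

$$\xi(Y,X)\le\mathbb E|Y-Z|^2=2\,\mathbb E\langle Y,Y-Z\rangle=2\int_0^\infty t\,\mathbb E|u_t|^2dt.\tag{12}$$

Given $X$, the path $(S_r)_{r\ge t}$ has drift $u$ in its own filtration, with finite energy when $t>0$. Unconditionally it has no drift. The Girsanov formula for relative entropy (Föllmer 1985) gives

$$I\big(X;(S_r)_{r\ge t}\big)=\frac12\int_t^\infty\mathbb E|u_r|^2dr.$$

Given $S_t$, this path is independent of $(X,Y)$, so the left-hand side equals $I(X;S_t)$. Integrating in $t$ and comparing with (12) proves the inequality in (7).

Next, $I(Y;S_t)=\frac12\sum_j\log_+(\lambda_j/t)$, whose integral is $\frac12\sum_j\lambda_j$. This is the equality in (7).

Finally, let $v(A)=2\,\mathbb V[Y]^{-1}\int_0^\infty I(X_A;S_t)\,dt$. This function is nondecreasing and supermodular, and $\iota(Y,X_A)\le v(A)\le1$. Equation (4) provides the shares. □

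**Proof of Lemma 10.** We first show that every positive semidefinite matrix $R$ satisfies

$$I(Z;R^{1/2}Z+N)\ge\tfrac12\operatorname{Tr}R-\tfrac12\operatorname{Tr}R^2.\tag{13}$$

Differential entropy is weakly upper semicontinuous among laws with a fixed mean and covariance. By smoothing, truncating and renormalizing, we may thus assume that $Z$ has density $e^{-V}$ on a bounded open convex set, with $V$ convex and smooth and all its derivatives bounded.

Under these assumptions there is a smooth convex $\varphi$ on $\mathbb R^d$ such that $e^{-\varphi}$ is a probability density and $\nabla\varphi$ maps it to the law of $Z$. Moreover, $H=\nabla^2\varphi$ is positive definite and bounded (Klartag 2014, Theorem 1 and the discussion preceding it). We realize $Z$ as $\nabla\varphi$ under $e^{-\varphi}$. Integration by parts gives the Stein identity (Fathi 2019)

$$\mathbb E[Zf(Z)]=\mathbb E[H\nabla f(Z)],\qquad\text{and hence}\qquad\mathbb EH=\mathrm{Id}.\tag{14}$$

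*Step 1: the moment-map estimate.* Put $g=\operatorname{Tr}(RHRH)$. We recall why $\mathbb Eg\le2\operatorname{Tr}R^2$ (Letwin 2026, Chen and Klartag 2026). The operator

$$\mathcal Lf=\operatorname{Tr}(H^{-1}\nabla^2f)-\langle\nabla V(\nabla\varphi),\nabla f\rangle$$

is symmetric for $e^{-\varphi}$, with energy density $\Gamma(f)=\langle H^{-1}\nabla f,\nabla f\rangle$. Differentiating $\log\det H=V(\nabla\varphi)-\varphi$ twice gives

$$\mathcal LH=-H+K+H\,\nabla^2V(\nabla\varphi)\,H,\qquad K_{kl}=\operatorname{Tr}(H^{-1}\partial_kH\,H^{-1}\partial_lH).$$

Let $\mathcal D$ be the sum of $\Gamma(f)$ over the entries $f$ of $R^{1/2}HR^{1/2}$. By convexity of $V$,

$$\tfrac12\mathcal Lg\ge-g+\operatorname{Tr}(RHRK)+\mathcal D.$$

At a given point, choose linear coordinates in which $H=\mathrm{Id}$ and $R$, transformed like $H^{-1}$, is diagonal with entries $r_i$. By symmetry of third derivatives,

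$$\operatorname{Tr}(RHRK)=\sum_{i,j,k}\frac{r_i^2+r_j^2}2\,\varphi_{ijk}^2\ge\sum_{i,j,k}r_ir_j\,\varphi_{ijk}^2=\mathcal D.$$

Thus $\frac12\mathcal Lg\ge2\mathcal D-g$.

To integrate this inequality, put $\chi_s=\chi(\varphi/s)$, where $\chi$ is a smooth cutoff equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The function $\mathcal L\varphi$ is bounded, so

$$\mathbb E[\Gamma(\varphi)\mathbb 1\{\varphi<2s\}]=\mathbb E[(2s-\varphi)_+\mathcal L\varphi]=O(s).$$

It follows that $\mathbb E|\mathcal L\chi_s|=O(1/s)$. Since $g$ is bounded, $\mathbb E[\chi_s\mathcal Lg]=\mathbb E[g\,\mathcal L\chi_s]\to0$, and Fatou's lemma gives $2\,\mathbb E\mathcal D\le\mathbb Eg$.

The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}f\le\mathbb E\Gamma(f)$. Summing it over the entries of $R^{1/2}HR^{1/2}$ gives $\mathbb Eg-\operatorname{Tr}R^2\le\mathbb E\mathcal D\le\frac12\mathbb Eg$, as required.

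*Step 2: proof of (13).* Let $W_t=\sqrt t\,R^{1/2}Z+N$. As in Ledoux et al. (2015), Equation (14) and Gaussian integration by parts give, for test functions $f$,

$$\mathbb E[Zf(W_t)]=\sqrt t\,\mathbb E[HR^{1/2}\nabla f(W_t)]=\sqrt t\,\mathbb E[HR^{1/2}Nf(W_t)].$$

So $\mathbb E[Z|W_t]=\sqrt t\,\mathbb E[HR^{1/2}N|W_t]$. By Jensen's inequality and Step 1,

$$\mathbb E\big|R^{1/2}\mathbb E[Z|W_t]\big|^2\le t\,\mathbb Eg\le2t\operatorname{Tr}R^2.$$

The identity of Guo et al. (2005) reads

$$I(Z;W_1)=\frac12\int_0^1\Big(\operatorname{Tr}R-\mathbb E\big|R^{1/2}\mathbb E[Z|W_t]\big|^2\Big)dt,$$

and (13) follows.

*Step 3: splitting the components.* Let $C$ be any set of components and $L$ its complement. The vectors $S_C,S_L,S_C',S_L'$ are independent given $Z$. The chain rule and data processing give

$$I(S;S')\le I(S_C;S_C')+I(Z;S_L)+I(Z;S_L').$$

The normal law maximizes entropy for a given covariance, so $I(Z;S_L)\le\frac12\sum_{j\in L}\log(1+q_j)$. The same bound applies to the other three blocks. Also,

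$$I(S_C;S_C')=I(Z;S_C)+I(Z;S_C')-I(Z;S_C,S_C').$$

Let $R$ be diagonal, with entries $q_j+q_j'$ on $C$ and $0$ on $L$. The first two terms on the right add up to at most $\frac12\operatorname{Tr}R$. By sufficiency, the third equals $I(Z;R^{1/2}Z+N)$. So (13) gives $I(S_C;S_C')\le\frac12\operatorname{Tr}R^2$. Optimizing over $C$ proves the lemma. □

**Proof of Theorem 9.** After an isometry and the removal of constant components, $Y$ is centered with covariance $\operatorname{diag}(\lambda_j)$, where $\lambda_j>0$. For $k\in\mathbb Z$, define

$$q(x)=\max(x^{-2},x^{-2/3}),\qquad x_{kj}=\frac{2^k}{\lambda_j},\qquad m_{kj}=\frac{\lambda_j}{q(x_{kj})}.$$

Fix $k_0$ with $2^{k_0}<\min_j\lambda_j$, and put $Y_{k_0}=Y$. For $k\ge k_0$, obtain $S_k$ from $Y_k$ by adding independent centered normal noise with covariance $\operatorname{diag}(m_{kj})$. Then draw $Y_{k+1}$, with fresh randomness, from the posterior $\nu(\cdot|S_k)$ corresponding to the prior $\nu$. Every $Y_k$ has law $\nu$, and $(Y_{k+1},S_k)$ has the law of $(Y_k,S_k)$.

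Put $i_k=I(X;S_k)$. Since $i_k\le\frac12\sum_j\log(1+q(x_{kj}))$, these numbers are finite and tend to zero.

*Step 1: the cost of one step.* Let $\mu_k$ be the law of $Y_k$ given $X$. Then $\mu_k$ and $\mu_{k+1}$ are mixtures of $\mathbb P_{Y_k|X,S_k}$ and $\nu(\cdot|S_k)$, respectively, with the same mixing law $\mathbb P_{S_k|X}$. Because $\nu$ is log-concave, each posterior $\nu(\cdot|S_k)$ satisfies (3) with $m=m_k$. For $k>k_0$, convexity of the transport cost gives

$$\mathbb E\,W_{m_k}^2(\mu_k,\mu_{k+1})\le2I(X;Y_k|S_k)=2\big(I(X;Y_k)-i_k\big)\le2(i_{k-1}-i_k).\tag{15}$$

*Step 2: adding the steps.* Fix $j$, and let $x$ be the member of $(x_{kj})_{k\in\mathbb Z}$ in $[1,2)$. Then

$$\sum_{k\in\mathbb Z}\frac{m_{kj}}{2^k}=\sum_{k\in\mathbb Z}\min(x_{kj},x_{kj}^{-1/3})=x+\frac{x^{-1/3}}{1-2^{-1/3}}<6.$$

By the Cauchy–Schwarz inequality in each component, any finite family of vectors $\Delta_k$ satisfies

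$$\Big|\sum_k\Delta_k\Big|^2\le6\sum_k2^k\sum_j\frac{\Delta_{kj}^2}{m_{kj}}.$$

Glue the optimal couplings in (15) and apply this inequality to their displacements. Summation by parts gives, for $\ell>k_0$,

$$\mathbb E\,W_2^2(\mu_{k_0+1},\mu_{\ell+1})\le12\sum_{k=k_0+1}^{\ell}2^k(i_{k-1}-i_k)\le\sum_{k\ge k_0}w_ki_k,$$

where $w_{k_0}=24\cdot2^{k_0}$ and $w_k=12\cdot2^k$ for $k>k_0$.

Since $I(X;Y_{\ell+1})\le i_\ell\to0$, Pinsker's inequality shows that the expected total variation distance between $\mu_{\ell+1}$ and $\nu$ tends to zero. Couple them maximally given $X$. The two vectors both have law $\nu$ and differ with vanishing probability, so $\mathbb E\,W_2^2(\mu_{\ell+1},\nu)\to0$. Hence

$$\xi(Y_{k_0+1},X)\le\sum_{k\ge k_0}w_ki_k.$$

Both $Y$ and $Y_{k_0+1}$ are at mean squared distance $\sum_jm_{k_0j}$ from $S_{k_0}$. This tends to zero as $k_0\to-\infty$. By (2) and $\xi\le2\mathbb V[Y]$, the first inequality in (8) holds for all $X$ once $k_0$ is sufficiently negative.

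*Step 3: the information supplied by the output.* Define

$$\psi(x)=\log(1+4/x^2)\ \text{ for }x<2,\qquad\psi(x)=\tfrac12(1+2^{2/3})^2x^{-4/3}\ \text{ for }x\ge2.$$

For $k>k_0$, the vectors $S_{k-1}$ and $S_k$ equal $Y_k$ plus independent normal noises. After rescaling, Lemma 10 applies with $q_j=q(x_{kj}/2)$ and $q_j'=q(x_{kj})\le q_j$. By the Markov property,

$$I(Y;S_k)\le I(S_{k-1};S_k)\le\sum_j\psi(x_{kj}).$$

For the first signal, $I(Y;S_{k_0})\le\frac12\sum_j\log(1+q(x_{k_0j}))\le\frac12\sum_j\psi(x_{k_0j})$. Therefore

$$\sum_{k\ge k_0}w_kI(Y;S_k)\le12\sum_j\lambda_j\sum_{k\in\mathbb Z}x_{kj}\,\psi(x_{kj}).$$

For fixed $j$, each interval $[2^{-r},2^{1-r})$ contains exactly one $x_{kj}$. Using $\psi(x)\le\log(8/x^2)$ for $x<2$, we get

$$\sum_kx_{kj}\psi(x_{kj})\le\log2\sum_{r\ge0}2^{1-r}(2r+3)+\frac{(1+2^{2/3})^2}2\sum_{r\ge1}2^{-r/3}<14+13.$$

This proves the second inequality in (8), because $12\cdot27=324$.

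*Step 4: shares.* The function $v(A)=(2\mathbb V[Y])^{-1}\sum_kw_kI(X_A;S_k)$ is nondecreasing, supermodular and at most $162$. By (4) and (8), there are $\alpha_i^\delta\ge0$, with sum at most $162$, such that

$$\iota(Y,X_A)\le\frac{\delta}{2\mathbb V[Y]}+\sum_{i\in A}\alpha_i^\delta\qquad\text{for every }A.$$

Any limit point of $\alpha^\delta$ as $\delta\to0$ provides the shares. □

**Proof of Corollary 12.** The Gaussian Hölder inequality of Chen et al. (2015) states that $\mathbb E\prod_if_i(G_i)\le\prod_i(\mathbb Ef_i(G_i)^\kappa)^{1/\kappa}$ for nonnegative $f_i$. We dualize it as in Carlen and Cordero-Erausquin (2009). For any law $P$ of the inputs and bounded $h_i$, the variational formula for relative entropy, with test function $\kappa^{-1}\sum_ih_i$, gives

$$\kappa\,\mathrm{KL}(P|\mathbb P_X)\ge\sum_i\big(\mathbb E_P[h_i(X_i)]-\log\mathbb E\,e^{h_i(X_i)}\big).$$

Optimize over the $h_i$, take $P=\mathbb P_{X|S}$ and average. For every signal $S$, this yields

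$$\sum_iI(X_i;S)\le\kappa I(X;S)\le\kappa I(Y;S).$$

Now sum (7), or (8), over the inputs. In the second case let $\delta\to0$. □

## B. Counterexample for Non-Normal Multivariate Outputs

**Proof of Theorem 8.** The normal case is Theorem 6. Suppose that $\mu$ is not normal, and let it have density $f$, mean zero and variance $\sigma^2$. There is $h\in C_c^\infty(\mathbb R)$ with

$$\int h\,d\mu=0,\qquad\int h^2d\mu>\sigma^2\int h'^2d\mu.\tag{16}$$

This is the characterization of Borovkov and Utev (1984). Indeed, otherwise the reverse inequality would extend by density to all centered $h\in H^1(\mu)$, with equality at $h(x)=x$. The first variation at this extremizer gives $\int xh\,d\mu=\sigma^2\int h'\,d\mu$ for all test functions $h$, and so $\mu$ would be normal.

Let $d=2$. The function $b(x)=f(x)^{-1}\int_{-\infty}^xhf$ is smooth, compactly supported and nonzero. The vector field

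$$a(x_1,x_2)=\big(b(x_1)h(x_2),\,-h(x_1)b(x_2)\big)$$

satisfies $\operatorname{div}\big(f(x_1)f(x_2)\,a\big)=0$. Its flow $\Theta_\varepsilon$ therefore preserves $\nu$, and $\Theta_\varepsilon=\mathrm{id}+\varepsilon a+O(\varepsilon^2)$ in $C^2$. Let $X\sim\nu$ and $Y=\Theta_\varepsilon(X)$, with $\varepsilon>0$ small. Norms of $b,h,h'$ below are taken in $L^2(\mu)$.

We bound $\mathbb E\langle Y,Z\rangle$ for an arbitrary $Z\sim\nu$ independent of $X_1$. Given $X_1$, write $Y=(y_1(X_2),y_2(X_2))$. For a constant $C$ that does not depend on $X_1$ or $\varepsilon$,

$$y_2'\ge1-C\varepsilon,\qquad|y_1'|+|y_1''|\le C\varepsilon.$$

Put $D=X_2-Z_2$. A primitive of $y_2$ is $(1-C\varepsilon)$-strongly convex and has the same conditional expectation at $X_2$ and at $Z_2$. Hence

$$\mathbb E[Y_2Z_2]\le\mathbb E[Y_2X_2]-\tfrac12(1-C\varepsilon)\|D\|_2^2.$$

The variable $Z_1$ is centered and independent of $(X_1,Z_2)$, so

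$$\mathbb E[Y_1Z_1]=\mathbb E\big[Z_1\big(y_1(X_2)-y_1(Z_2)\big)\big].$$

The difference in parentheses equals $y_1'(Z_2)D$, up to an error of at most $2C\varepsilon\min(D^2,|D|)$. Use the quadratic error bound where $|Z_1|\le\varepsilon^{-1/2}$, and the linear one elsewhere. The Cauchy–Schwarz inequality gives, uniformly in $Z$,

$$\mathbb E[Y_1Z_1]\le\big(\varepsilon\sigma\|b\|\,\|h'\|+o(\varepsilon)\big)\|D\|_2+2C\sqrt\varepsilon\,\|D\|_2^2.$$

Adding the two estimates and maximizing over $\|D\|_2$, we obtain

$$\mathbb E\langle Y,Z\rangle\le\mathbb E[Y_2X_2]+\tfrac12\varepsilon^2\sigma^2\|b\|^2\|h'\|^2+o(\varepsilon^2).$$

The same bound, with $\mathbb E[Y_1X_1]$ in place of $\mathbb E[Y_2X_2]$, holds when $Z$ is independent of $X_2$. Moreover,

$$\mathbb E\langle Y,X\rangle=\mathbb V[Y]-\tfrac12\mathbb E|Y-X|^2=\mathbb V[Y]-\varepsilon^2\|b\|^2\|h\|^2+o(\varepsilon^2).$$

Since $\mathbb E|Y-Z|^2=2\mathbb V[Y]-2\mathbb E\langle Y,Z\rangle$, Equation (1) gives

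$$\xi(Y,X_1)+\xi(Y,X_2)\ge2\mathbb V[Y]+2\varepsilon^2\|b\|^2\big(\|h\|^2-\sigma^2\|h'\|^2\big)+o(\varepsilon^2).$$

By (16), this exceeds $2\mathbb V[Y]$ for small $\varepsilon$.

For $d>2$, append the components $Y_j=X_j$ for $j\ge3$, with further independent inputs of law $\mu$. Projections do not increase $W_2$. The first two inputs therefore still contribute more than $4\sigma^2$, and each remaining input contributes at least $2\sigma^2$. The sum exceeds $2d\sigma^2=2\mathbb V[Y]$, so $B(\nu)>1$. □
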